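# Minimax Coverage Error for a Mean with Responses Missing at Random

Claude

*Autonomous unpublished manuscript*

## Summary

Nonparametric imputation gives confidence intervals whose level is correct only in the limit. In this paper we determine how fast the worst-case coverage error of any procedure, randomised or not, can tend to zero. Both undercoverage and overcoverage count as errors. The response is missing at random and has an exponential moment. The response probability is bounded away from zero, and the $d$ covariates have a density bounded away from zero and infinity on a cube. The regression function and the inverse response probability have Hölder smoothness $s$ and $\beta$, with $s+\beta>d/2$. Put $b_n=n^{1/2-(s+\beta)/d}$.

It is shown that there are universal critical lengths $\ell_1<\ell_2<\cdots$, depending only on the nominal level. If the permitted expected length, in efficient standard errors, lies strictly between $\ell_r$ and $\ell_{r+1}$, the minimax coverage error of confidence sets has exact order $b_n^{2r}$. At the 95% level, $\ell_1\approx3.92$ and $\ell_2\approx5.48$. For intervals, the minimax error in the separate tails has exact order $b_n$ at every fixed length above $\ell_1$. These rates are attained by a randomised local method which needs no smoothness of the covariate density and no Cramér condition, and uses only an upper bound for $s$ and $\beta$.

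*Some key words*: Confidence set; Coverage error; Cumulant; Local imputation; Minimax rate; Missing at random; Undersmoothing.

## 1 Introduction

Imputation methods are commonly judged by how close the coverage of their intervals comes to the nominal level. Aerts et al. (2002) extended the kernel imputation of Cheng (1994) to a multiple imputation method, and obtained asymptotic normality together with an asymptotically unbiased variance estimator. With and without the adjustment of Rubin & Schenker (1986), their local 95% intervals had simulated coverage between 0.898 and 0.948. They also warned of difficulties with several covariates. We ask how much coverage error can be removed asymptotically by a better method, and how much is forced by the missing data.

With complete data, under moment and Cramér conditions, the usual interval for a mean has error $O(n^{-1/2})$ in each tail and $O(n^{-1})$ in total. Edgeworth inversion or bootstrap iteration reduces these errors to any power of $n$ (Hall, 1983, 1992); uniform bounds are given by Hall & Jing (1995). In problems involving smoothing, the results known to us concern particular statistics. Nishiyama & Robinson (2000) expand the distribution of averaged derivatives, and Calonico et al. (2022) minimise worst-case coverage error within a family of local polynomial intervals.

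For a mean with missing responses, the first-order theory is well developed. The threshold for root-$n$ estimation is $s+\beta=d/2$ (Robins et al., 2008, 2009), and above it efficiency is possible without smoothness of the covariate density (Liu et al., 2017). Newey & Robins (2018) obtain fast remainder rates, and Holzmann & Meister (2024) obtain matching estimators with bias $O(n^{-s/d})$. Armstrong & Kolesár (2021), and Ma et al. (2026) in a different missing data model, optimise length subject to a lower bound on coverage. These results do not say how well a short interval can be calibrated.

We give matching upper and lower bounds for this problem. The lower bounds hold for all procedures, and hence for every imputation model, combining rule and bootstrap correction. One consequence is a second smoothness threshold. Nearly efficient intervals can be as accurate as the usual complete-data interval if and only if $s+\beta\ge d$, which is twice the threshold for efficiency. Another is that extra length improves the rate only in jumps.

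The next section contains the model and the algorithm, whose two ingredients are described in § 3. The minimax rates are presented in § 4 and their consequences in § 5. All proofs are in the Appendix.

## 2 Local interval scheme

Let $Z_i=(X_i,\delta_iY_i,\delta_i)$, $i=1,\ldots,n$, be independent and identically distributed, where $X_i\in[0,1]^d$ and $\delta_i$ indicates whether $Y_i$ is observed. We assume that $Y$ and $\delta$ are conditionally independent given $X$. Write $f$ for the density of $X$, and put $\pi(x)=E(\delta\mid X=x)$, $a=1/\pi$, $\mu(x)=E(Y\mid X=x)$ and $\sigma^2(x)=\mathrm{var}(Y\mid X=x)$. The parameter is $\theta=E(Y)$. Its efficiency bound is
$$V=\mathrm{var}\{\mu(X)\}+E\{\sigma^2(X)/\pi(X)\},$$
which is the variance of $\psi(Z)=\mu(X)+\delta a(X)\{Y-\mu(X)\}$.

The Hölder norm of order $s>0$ is the maximum of the supremum norms of the partial derivatives of order less than $s$ and the Hölder constants, with exponent $s+1-\lceil s\rceil$, of those of order $\lceil s\rceil-1$. Fix $L\ge4$. The class $\mathcal P=\mathcal P(s,\beta)$ consists of the laws for which $\mu$ and $a$ have Hölder norms at most $L$, of orders $s$ and $\beta$ respectively, and
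$$L^{-1}\le f\le L,\qquad E(e^{|Y|}\mid X)\le L,\qquad V\ge L^{-1}. \tag{1}$$
Throughout, $0<s,\beta\le s_0$ for a known $s_0$, and $s+\beta>d/2$. The nominal level is $1-\alpha\in(0,1)$.

The algorithm uses integers $m$, $H$ and $H_0$ and an even function $g:\mathbb R\to[0,1]$. None of these depends on $n$.

*Step 1: Splitting step*

Put $\nu=(n-n^{2/3})/\{m(H+H_0)+1\}$. Cut the sample into $m(H+H_0)+1$ consecutive blocks with independent Poisson sizes of mean $\nu$, and discard the rest. If the sizes add up to more than $n$, return the set $\{0\}$.

*Step 2: Local estimation step*

Use one block to compute a pilot estimate $\tilde\theta\in[-L,L]$. From each other block compute the estimator $T$ of § 3.1, which is a bias-corrected mean of local polynomial imputations.

*Step 3: Normalising step*

Arrange these blocks in $m$ batches of size $H+H_0$. In each batch, average the first $H$ values of $T$. Add a small random noise, whose distribution is computed from the other $H_0$ blocks as in § 3.2. Call the results $\hat\theta(1),\ldots,\hat\theta(m)$.

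*Step 4: Construction of the final set*

Let $\hat\theta$ and $S^2$ be the sample mean and variance of these $m$ values, and let $U$ be an independent uniform variable on $(0,1)$. Return
$$I=\big\{\vartheta\in[-2L,2L]:\ g\big(m^{1/2}(\hat\theta-\vartheta)/S\big)>U\big\}. \tag{2}$$

The most important choice of $g$ is the indicator of the central $1-\alpha$ region of the $t_{m-1}$ distribution. We then report Student's interval, with its endpoints truncated to $[-2L,2L]$. Student intervals from batches are familiar; see Ibragimov & Müller (2010). The purpose of Steps 2 and 3 is to make the batch values have very small bias and be almost exactly normal.

## 3 Local estimators and normalising noise

### 3.1 The local estimator

Consider one block, that is, a Poisson process of observations with expected size $\nu$. At level $j$, divide $[0,1]^d$ into $k_j=2^{jd}$ cubes of side $h_j=2^{-j}$. For such a cube $C$, let $v_C$ be the vector of monomials of degree at most $\lceil s_0\rceil$ in the coordinates which rescale $C$ to $[0,1]^d$, with $v_C=0$ outside $C$. Define
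$$w_C(Z)=k_j\big(v_C(X),\ \delta v_C(X)v_C(X)^{T},\ \delta Yv_C(X)\big),\qquad x_C=E\{w_C(Z)\}.$$
We need two rational functions,
$$F_0(y,\Gamma,z)=y^{T}\Gamma^{-1}z,\qquad F_1=2^{-d}\sum_{C'}F_0(x_{C'})-F_0(x_C),$$
where $C'$ runs over the $2^d$ children of $C$. Thus $k_j^{-1}F_0(x_C)$ is the contribution of $C$ to the population mean of the least squares imputations, and $F_1$ measures the effect of halving the bandwidth.

For $F=F_0$ or $F_1$, let $\Delta$ be the product of the determinants of the matrices inverted in $F$. By (1) and $\pi\ge1/L$, the possible arguments of $F$ lie in a known compact set, the same at all levels, on which $0<\Delta\le\bar\Delta$ for some constant $\bar\Delta$. Hence there is a complex neighbourhood of this set on which $F$ is bounded and $|1-\Delta/\bar\Delta|\le\lambda<1$. The function
$$F^{[D]}=F\,\{1-(1-\Delta/\bar\Delta)^D\}$$
is a polynomial of degree $D'=O(D)$.

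This polynomial is estimated without bias as follows. Let $w$ be $w_C$ when $F=F_0$, and let it also include the $w_{C'}$ when $F=F_1$. Give the observations in $C$ independent uniform labels in $\{1,\ldots,D'\}$, and let $\hat x_l$ be $D'/\nu$ times the sum of $w$ over those with label $l$. The $\hat x_l$ are independent and have mean $E(w)$. Replace each monomial $x_{i_1}\cdots x_{i_p}$ of $F^{[D]}$ by the average of $\hat x_{l_1,i_1}\cdots\hat x_{l_p,i_p}$ over distinct labels $l_1,\ldots,l_p$. Call the result $\hat F^{[D]}(C)$.

Fix a small $\varepsilon>0$ and an integer $D_*$ with $\lambda^{D_*}\le2^{-2s_0-1}$. Let $J$ be the largest level with $k_J\le\varepsilon\nu$. Put $j_0=\lfloor J/2\rfloor$ and $K=k_{j_0}$, so that $K\asymp\nu^{1/2}$. For a cube $C$ of level $j_0$ containing $N_C$ observations, define
$$T_C=\frac{\hat F_0^{[D_*J]}(C)}{K}+\sum_{j=j_0}^{J-1}\ \sum_{C'\subseteq C\text{ of level }j}\frac{\hat F_1^{[D_*(J-j)]}(C')}{k_j}-\tilde\theta\Big(\frac{N_C}{\nu}-\frac1K\Big),$$
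and let $T=\sum_CT_C$. The pilot is this estimator computed with $\tilde\theta=0$ and truncated to $[-L,L]$. Given the pilot, the $K$ variables $T_C$ are independent.

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Fix an even $q\ge2$ and a sufficiently small $\varepsilon$. Then, as $\nu\to\infty$, uniformly over $\mathcal P$ and over fixed values $|\tilde\theta|\le L$,
$$E(T)-\theta=O(\nu^{-(s+\beta)/d}), \tag{3}$$
$$\{\nu\,\mathrm{var}(T)\}^{1/2}\le V^{1/2}+|\tilde\theta-\theta|+c\varepsilon^{1/2}+o(1), \tag{4}$$
$$\max_C\big\|\nu^{1/2}\{T_C-E(T_C)\}\big\|_q=O(K^{-1/2}). \tag{5}$$
The constant $c$ and the permitted range of $\varepsilon$ depend only on $d$, $L$, $s_0$ and $q$.

Unbiased estimation of a polynomial approximation is a standard device; see Lepski et al. (1999). Series expansion of an inverse Gram matrix underlies the estimators of Robins et al. (2008) and Liu et al. (2017). Here the degree decreases as the cubes shrink, so that the finest cubes need only a bounded expected number of observations. This is why (3) has no logarithmic factor.

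### 3.2 The normalising noise

Fix an integer $R\ge1$ and a number $\tau>0$, and put $M=4R+4$, $q=2RM$ and $H_0=M^2$. Suppose that we have $H+H_0$ independent copies of a vector $(U_1,\ldots,U_K)$ with independent coordinates, where
$$\max_C\|U_C-E(U_C)\|_q=O(K^{-1/2}).$$
Let $\bar U$ be the average of $\sum_CU_C$ over the first $H$ copies. In Step 3 we take $U_C=\nu^{1/2}T_C$.

Divide the other copies into $M$ groups of size $M$. From group $l$ compute, for each $C$ and each $3\le j\le M$, Fisher's $k$-statistic $\hat\kappa_{jl}(C)$. This is an unbiased estimator of the $j$th cumulant of $U_C$, and is a shift-invariant homogeneous polynomial of degree $j$ in the data. Put
$$\hat\Lambda_l(t)=\sum_{j=3}^M\frac{(it)^j}{j!}H^{1-j}\sum_C\hat\kappa_{jl}(C),$$
and define real coefficients $\hat\gamma_j$ by
$$\sum_{l=1}^M\frac{(-1)^l}{l!}\hat\Lambda_1(t)\cdots\hat\Lambda_l(t)=\sum_{j=3}^{M^2}\hat\gamma_j(it)^j.$$
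With $\phi$ the standard normal density and $\mathrm{He}_j$ the associated Hermite polynomials, let
$$\hat p(x)=\tau^{-1}\phi(x/\tau)\Big\{1+\sum_j\hat\gamma_j\tau^{-j}\mathrm{He}_j(x/\tau)\Big\}.$$
Draw $\omega$ from the density proportional to the positive part of $\hat p$. The batch value in Step 3 is $\nu^{-1/2}(\bar U+\omega)$.

The noise cancels the higher cumulants of $\bar U$. In total variation distance,
$$d_{\rm TV}\big[\mathcal L(\bar U+\omega),\ N\{E(\bar U),\mathrm{var}(\bar U)+\tau^2\}\big]=O(K^{-R}). \tag{6}$$
The constant depends only on $R$, $H$, $\tau$ and the constant in the moment bound.

This construction combines the idea of Edgeworth inversion (Hall, 1983) with that of smoothing by noise (Lahiri, 1993). Because $\hat p$ is linear in unbiased estimators which are independent of $\bar U$, no iteration is required.

## 4 Asymptotic expressions for the coverage error

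A confidence set $I$ may depend on the data and on auxiliary randomisation. We require only that the event $\{\vartheta\in I\}$ be jointly measurable in these and in $\vartheta$. With $|I|$ denoting Lebesgue measure, we impose the length constraint
$$E_P|I|\le\ell\,\{V(P)/n\}^{1/2}\quad\text{for all }P\in\mathcal P. \tag{7}$$
Some constraint is needed, since choosing at random between $\mathbb R$ and the empty set gives exact coverage. Define
$$e_n(\ell)=\inf_I\sup_{P\in\mathcal P}\big|P(\theta\in I)-(1-\alpha)\big|,$$
where the infimum is over all sets satisfying (7). For intervals $I=[I_-,I_+]$ satisfying (7), define also the minimax tail error
$$e_n^{\rm tail}(\ell)=\inf_I\sup_{P\in\mathcal P}\max\big\{|P(I_->\theta)-\alpha/2|,\ |P(I_+<\theta)-\alpha/2|\big\}.$$

The critical lengths come from a normal location problem. Let $W$ be standard normal, and let $\mathcal G_r$ be the set of even measurable $g:\mathbb R\to[0,1]$ with
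$$E\{g(W)W^{2j}\}=(1-\alpha)E(W^{2j}),\qquad j=0,\ldots,r-1.$$
Since the $j$th derivative of $v\mapsto E\{g(W+v)\}$ at zero is $E\{g(W)\mathrm{He}_j(W)\}$, these conditions say that $E\{g(W+v)\}=1-\alpha+O(v^{2r})$. Put $\ell_0=0$ and $\ell_r=\inf\{\int g:g\in\mathcal G_r\}$. These numbers are finite, and
$$0<\ell_1<\ell_2<\cdots\to\infty,\qquad\ell_1=2\Phi^{-1}(1-\alpha/2),\qquad\ell_2=2(x_2-x_1). \tag{8}$$
Here $\Phi$ is the standard normal distribution function, and $0<x_1<x_2$ solve $x_1\phi(x_1)=x_2\phi(x_2)$ and $\Phi(x_2)-\Phi(x_1)=(1-\alpha)/2$. For $\alpha=0.05$ we have $x_1\approx0.056$ and $x_2\approx2.796$.

**Theorem.** *Consider the class $\mathcal P(s,\beta)$ of § 2, with $s,\beta>0$ and $s+\beta>d/2$, and let $b_n=n^{1/2-(s+\beta)/d}$. For every integer $r\ge0$ and every fixed $\ell\in(\ell_r,\ell_{r+1})$,*
$$e_n(\ell)\asymp b_n^{2r}\qquad(n\to\infty). \tag{9}$$
*For every fixed $\ell>\ell_1$,*
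$$e_n^{\rm tail}(\ell)\asymp b_n\qquad(n\to\infty). \tag{10}$$

*For $r\ge1$, the upper bound in (9) is attained by the set (2). For $r=1$, and in (10), this set can be taken to be Student's interval. The tuning constants depend only on $d$, $L$, $s_0$, $\alpha$ and $\ell$.*

*The lower bounds remain true when $\mathcal P$ is restricted to binary responses $Y=\pm1$, or to conditionally normal responses with unit variance. They also remain true when, in addition, $f$ is required to have Hölder norm of order $\beta$ at most $L$.*

The reason for (9) is as follows. Joint oscillations of $\mu$ and $\pi$, on a scale just below the spacing of the design points, move $\theta$ by about $b_n$ standard errors while hardly changing the law of the data. A coverage error of smaller order than $b_n^{j}$ therefore requires the first $j$ derivatives of the coverage probability with respect to such a shift to vanish. Odd derivatives vanish by symmetry at no cost, but each even one costs length. A tail probability is monotone in the shift, and at bounded length even its first derivative cannot vanish.

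Our lower bounds use the perturbations of Robins et al. (2009) and the expected length identity of Pratt (1961). A comparison of two mixtures detects only the first derivative. To reach the $j$th, we perturb $j$ parts of the covariate space separately and take a mixed difference over the resulting $2^j$ mixtures.

## 5 Optimal accuracy and bandwidths

### 5.1 Smoothness and dimension

Take $\ell_1<\ell<\ell_2$. At the 95% level this includes every allowance of up to 39% above the efficient length. By (9) and (10), the usual complete-data errors, $O(n^{-1})$ in total and $O(n^{-1/2})$ in each tail, are attainable if and only if $s+\beta\ge d$. The errors $O(n^{-2})$ and $O(n^{-1})$, associated with the studentised bootstrap, are attainable if and only if $s+\beta\ge3d/2$.

Table 1 gives the rates for $s=\beta=2$, which corresponds to the smoothness assumed by Aerts et al. (2002). Efficient estimation is possible in every column.

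Table 1: *Minimax errors for $s=\beta=2$ and $\ell_1<\ell<\ell_2$.*

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| coverage error | $n^{-7}$ | $n^{-3}$ | $n^{-5/3}$ | $n^{-1}$ | $n^{-3/5}$ | $n^{-1/3}$ | $n^{-1/7}$ |
| tail error | $n^{-7/2}$ | $n^{-3/2}$ | $n^{-5/6}$ | $n^{-1/2}$ | $n^{-3/10}$ | $n^{-1/6}$ | $n^{-1/14}$ |

Result (10) also limits every normal approximation. Suppose that an estimator has a positive standard error whose expectation is $O(n^{-1/2})$ uniformly over $\mathcal P$. Its Wald interval then satisfies (7) for some $\ell$. Hence the worst-case Kolmogorov distance between the studentised estimator and $N(0,1)$ is at least of order $b_n$.

### 5.2 Choice of bandwidth

The finest bandwidth in § 3.1 has order $n^{-1/d}$ for all $s,\beta\le s_0$. Thus the optimal coverage rate needs no data-driven bandwidth. For $d=1$ this order is much smaller than the $n^{-2/5}$ which Aerts et al. (2002) derive from the mean squared error of their estimator.

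First-order efficiency costs an arbitrarily slowly growing factor. Given $s$, $\beta$ and any $c_n\to\infty$, let $\ell$ decrease to $\ell_1$ sufficiently slowly. The Student intervals of the Theorem then have asymptotically efficient length, coverage error $O(c_nb_n^2)$ and tail error $O(c_nb_n)$.

### 5.3 Limitations

The Theorem concerns calibration, and does not prevent a conservative interval from avoiding undercoverage altogether. It does not give the exact order of $e_n(\ell)$ at the critical lengths themselves. For $r\ge2$ the sets that we construct need not be intervals, and their role is to show that the lower bounds are sharp. The tuning constants may be large, and no claim is made about small samples.

## Appendix

### Proofs

Order terms are uniform over the laws under consideration, and $c,c_1,\ldots$ denote positive constants.

*Proof of (3), (4) and (5)*

Let $\mu_j$ and $a_j$ be the projections of $\mu$ and $a$, in $L^2(\pi f)$, on the piecewise polynomials of level $j$. If $x_C=(y,\Gamma,z)$, then on $C$ we have $\mu_j=v_C^T\Gamma^{-1}z$ and $a_j=v_C^T\Gamma^{-1}y$. The projection reproduces polynomials and is uniformly bounded in the supremum norm. Hence $\mu_j-\mu=O(h_j^s)$ and $a_j-a=O(h_j^\beta)$ uniformly.

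We have $F_0(x_C)=k_jE(\mu_j1_C)$ and, by orthogonality,
$$E\{(\mu-\mu_j)1_C\}=E\{\pi(a-a_j)(\mu-\mu_j)1_C\}=O(k_j^{-1}h_j^{s+\beta}).$$
Thus $F_1=O(h_j^{s+\beta})$ at the true moments of a cube of level $j$. If each $F^{[D]}$ in $E(T)$ were replaced by $F$, the sum would telescope to $E(\mu_J)=\theta+O(h_J^{s+\beta})$. Since $|F^{[D]}-F|\le\lambda^D|F|$,
$$|E(T)-\theta|\le c\Big(h_J^{s+\beta}+\lambda^{D_*J}+\sum_{j<J}\lambda^{D_*(J-j)}h_j^{s+\beta}\Big)=O(h_J^{s+\beta}).$$
This proves (3).

Next consider one estimator $\hat F^{[D]}(C)$ at level $j$. Put $x=E(w)$ and $\eta=D'k_j/\nu$. For every term of $T$ and all large $\nu$, we have $\eta\le c\varepsilon$. Since $|w|\le ck_j(1+|Y|)1_C$, the $p$th cumulant of a coordinate of the compound Poisson vector $\hat x_l$ is $O(\eta^{p-1})$. Each coordinate of $\hat x_l-x$ therefore has $L^q$ norm at most $c\eta^{1/2}$.

Substitute $\hat x_l=x+(\hat x_l-x)$ in each monomial. This shows that $\hat F^{[D]}(C)$ is also obtained by applying the distinct-label rule to the Taylor expansion of $F^{[D]}$ about $x$, with $\hat x_l-x$ in place of $\hat x_l$. The polynomials $F^{[D]}$ are bounded uniformly in $D$ on a fixed complex neighbourhood. By Cauchy's inequalities, their absolute Taylor coefficients of degree $p$ sum to at most $c\,c_1^p$. By independence across labels, the part of degree $p$ has mean zero for $p\ge1$ and $L^q$ norm at most $c(c_2\eta^{1/2})^p$. For small $\varepsilon$ we can sum over $p\ge2$ to obtain
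$$\hat F^{[D]}(C)=F^{[D]}(x)+\nabla F^{[D]}(x)\cdot\Big\{\nu^{-1}\sum_iw(Z_i)-x\Big\}+\varrho_C, \tag{A}$$
where $E(\varrho_C)=0$ and $\|\varrho_C\|_q\le cDk_j/\nu$.

Differentiation of $F_0$ gives
$$k_j^{-1}\nabla F_0(x_C)\cdot w_C=1_C\psi_j,\qquad\psi_j=\mu_j+\delta a_j(Y-\mu_j),$$
and $|\psi_j-\psi|\le ch_j^{\min(s,\beta)}(1+|Y|)$. Also,
$$\nabla F^{[D]}=\{1-(1-\Delta/\bar\Delta)^D\}\nabla F+O(|F|D\lambda^{D-1}).$$
The $F_1$ terms at level $j$ therefore contribute at most $ch_j^{\min(s,\beta)}(1+|Y|)$ per observation to the linear part of $T$. The $F_0$ terms contribute $\psi_{j_0}+o(1)(1+|Y|)$. Consequently the linear part of $T_C$ is the centred version of
$$\nu^{-1}\sum_i1_C(X_i)\{\tilde\psi(Z_i)-\tilde\theta\},$$
for a nonrandom function $\tilde\psi$ with $|\tilde\psi-\psi|\le o(1)(1+|Y|)$. By the same cumulant calculation, its $L^q$ norm is $O\{(\nu K)^{-1/2}\}$. Its sum over $C$ has variance $E(\tilde\psi-\tilde\theta)^2/\nu$.

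Within one level, the remainders in (A) are independent. By the Marcinkiewicz–Zygmund inequality, their total contribution to $T_C$ has $L^q$ norm at most
$$\frac c\nu\Big\{J+\sum_{j=j_0}^{J-1}(J-j)(k_j/K)^{1/2}\Big\}\le\{c_1\varepsilon^{1/2}+o(1)\}(\nu K)^{-1/2}.$$
This proves (5). These contributions are independent over the $K$ cubes, so the triangle inequality in $L^2$ gives (4).

*Proof of (6)*

By shift invariance and homogeneity, $\|\hat\kappa_{jl}(C)\|_{2R}=O(K^{-j/2})$. Since $j\ge3$ and the groups are independent, $\|\hat\gamma_j\|_{2R}=O(K^{-1/2})$.

The function $\hat p$ integrates to one. Its $L^1$ distance from its normalised positive part is therefore $2\int\hat p^-$. The inequality $(1+y)^-\le|y|^{2R}$ gives $E\int\hat p^-=O(K^{-R})$. Hence the marginal density of $\omega$ is within $O(K^{-R})$ in $L^1$ of the signed density $p=E(\hat p)$. As $\omega$ is independent of $\bar U$, it remains to study the convolution of $p$ with the law of $\bar U-E(\bar U)$.

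Let $\kappa_j=O(K^{1-j/2})$, $j\ge2$, be the cumulants of $\bar U$, and put $\Lambda(t)=\sum_{j=3}^M\kappa_j(it)^j/j!$. The $\hat\Lambda_l$ are independent with mean $\Lambda$. The Fourier transform of $p$ is thus
$$e^{-\tau^2t^2/2}\sum_{l=0}^M\{-\Lambda(t)\}^l/l!.$$
For $|t|\le K^{1/12}$ we have $\Lambda(t)=O(K^{-1/4})$. In this range, expansion of the logarithmic characteristic function of each independent summand gives
$$E\,e^{it\{\bar U-E(\bar U)\}}=\exp\{-\kappa_2t^2/2+\Lambda(t)+O(K^{1-5(M+1)/12})\}.$$
The product of the last two displays is $e^{-(\kappa_2+\tau^2)t^2/2}\{1+O(K^{-M/4})\}$. On $|t|>K^{1/12}$, the factor $e^{-\tau^2t^2/2}$ makes the integrals of this product and of the normal transform smaller than any power of $K$.

By Fourier inversion, the convolution differs from the $N(0,\kappa_2+\tau^2)$ density by $O(K^{-M/4})=O(K^{-R-1})$ uniformly. The $L^1$ difference on $[-K,K]$ is therefore $O(K^{-R})$. Both functions have bounded absolute moments of order $R$, so the difference outside $[-K,K]$ is also $O(K^{-R})$.

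*Proof of (8)*

Let $\mathcal S$ be the space of even polynomials of degree at most $2r-2$, multiplied by $1_{[-1,1]}$. The $r$ moments defining $\mathcal G_r$ map $\mathcal S$ bijectively to $\mathbb R^r$, because their Gram matrix is positive definite. For large $x$ we can therefore add a small element of $\mathcal S$ to $(1-\alpha)1_{[-x,x]}$ and obtain an integrable $g^\circ\in\mathcal G_r$ which is bounded away from 0 and 1 on $[-1,1]$.

It follows that the infimum of $\int g$, which is a convex function of the prescribed moments, is finite near the given moments. It has a subgradient there. Hence there is a polynomial $p$ of degree less than $r$ such that every minimiser in $\mathcal G_r$ also minimises
$$\int g(x)\{1-p(x^2)\phi(x)\}\,dx$$
without the moment constraints. A minimiser exists by weak-star compactness and lower semicontinuity. It is thus almost everywhere equal to the indicator $g_r$ of the bounded set $\{x:p(x^2)\phi(x)>1\}$.

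By Rolle's theorem, $p(y)-e^{y/2}/\phi(0)$ has at most $r$ zeros. So $g_r-(1-\alpha)$ changes sign at most $r$ times on $(0,\infty)$. It never vanishes and is orthogonal to $1,x^2,\ldots,x^{2r-2}$ with weight $\phi$, so it changes sign exactly $r$ times. Membership of $\mathcal G_{r+1}$ would require $r+1$ changes. By uniqueness of the minimiser, $\ell_{r+1}>\ell_r$.

The number of sign changes also shows that $g_1$ is the indicator of a symmetric interval, and $g_2$ that of a set $\{x_1<|x|<x_2\}$. The moment equations then give the stated formulae.

Finally, suppose that the $\ell_r$ were bounded. A weak-star limit of the $g_r$ would be integrable, and its difference from $1-\alpha$ would be orthogonal to all polynomials in $L^2(\phi)$. The limit would then equal $1-\alpha$ almost everywhere, which is not integrable.

*Proof of the upper bounds in (9) and (10)*

The case $r=0$ is trivial. Let $r\ge1$ and $\ell>\ell_r$. Let $\chi$ be independent of $W$, with $(m-1)\chi^2$ chi-squared on $m-1$ degrees of freedom. We first choose $m$ and an even $g:\mathbb R\to[0,1]$ with
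$$\int g<\ell,\qquad E\{g(W/\chi)\mathrm{He}_{2j}(W)\}=(1-\alpha)1_{\{j=0\}}\quad(0\le j<r). \tag{B}$$
For $r=1$, the Student indicator satisfies (B) when $m$ is large.

For general $r$, mix $g_r$ with a small proportion of $g^\circ$. This gives a member of $\mathcal G_r$ with integral below $\ell$ which is bounded away from 0 and 1 on $[-1,1]$. Dilation is continuous in $L^1$, so for every bounded measurable $g$ the expectations in (B) converge, as $m\to\infty$, to their values at $\chi=1$. In particular, their restriction to $\mathcal S$ converges to a linear bijection. For large $m$, adding a small element of $\mathcal S$ therefore gives (B).

Take $R\ge\max(2,8rs_0/d)$, so that $K^{-R}\asymp n^{-R/2}$ is both $O(b_n^{2r})$ and $o(n^{-1/2})$. Step 1 fails with probability at most $\exp(-cn^{1/3})$. Up to this error, the blocks are independent Poisson processes.

Condition on the pilot. By (5) and (6), at a cost of $O(K^{-R})$ in total variation we may take the batch values to be independent $N\{E(T),\varsigma^2\}$, where
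$$\varsigma^2=\mathrm{var}(T)/H+\tau^2/\nu.$$
Their Student statistic at $\theta$ has the law of $(W+v)/\chi$, where $v=m^{1/2}\{E(T)-\theta\}/\varsigma$. By (3), $v=O(b_n)$.

The function $v\mapsto E[g\{(W+v)/\chi\}]$ is even and has bounded derivatives of every order. By (B), it equals $1-\alpha+O(v^{2r})$. The coverage error is therefore $O(b_n^{2r})$. For Student's interval, each tail probability is likewise $\alpha/2+O(b_n)$. Truncation changes none of these events, since $|\theta|\le L$.

It remains to check (7). Since $|I|\le4L$, the normal replacement changes $E|I|$ by $o(n^{-1/2})$. For normal batch values, $E|I|\le m^{-1/2}\varsigma\int g$. Take $\tau^2=\varepsilon/H$. By (3) and (4), $E|\tilde\theta-\theta|=o(1)$, and another application of (4) gives
$$n^{1/2}E|I|\le\Big(1+\frac{H_0+1}{H}\Big)^{1/2}(V^{1/2}+c\varepsilon^{1/2})\int g+o(1).$$
Since $V\ge1/L$ and $\int g<\ell$, a large fixed $H$ and a small fixed $\varepsilon$ give (7) for all large $n$.

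*Preparation for the lower bounds*

Divide $[0,1]^d$ into $k=h^{-d}$ cubes of side $h$, where $k/n\to\infty$ at a rate chosen later. Let $u\ne0$ be a smooth function with compact support in $(0,1)^d$, with $|u|\le1$ and $\int u=0$. Let $u_C$ be its copy rescaled to $C$. Put $A=c_0h^s$ and $B=c_0h^\beta$ for a small constant $c_0$, and let
$$\gamma_n=n^{1/2}AB\asymp b_n(n/k)^{(s+\beta)/d}\to0.$$

For signs $\xi_C,\xi'_C$ and $|t|\le1/4$, define
$$f=1+B\sum_C\xi_Cu_C,\qquad a=2f,\qquad\mu=t+A\sum_C\xi'_Cu_C.$$
Given $X$, let $Y$ either take the values $\pm1$ with mean $\mu(X)$, or be $N\{\mu(X),1\}$. The argument covers both cases. For large $n$ these laws belong to the subclasses named in the Theorem, and
$$\theta=t+\frac{AB}{k}\Big(\int u^2\Big)\sum_C\xi_C\xi'_C.$$
Moreover $V\to2$, uniformly in the signs, as $n\to\infty$ and $t\to0$.

Fix $j\ge1$ and divide the cubes into $j$ groups of nearly equal size. For $\rho\in[-1,1]^j$, let the sign pairs be independent, with probabilities $(1+\rho_i\xi_C\xi'_C)/4$ in group $i$. Write $Q_{t,\rho}$ for the resulting mixture law of the sample. The law $Q_t=Q_{t,0}$ does not depend on the grouping. At a vertex $\rho\in\{-1,1\}^j$, every law in the mixture has $\theta=t+\sum_i\eta_i\rho_i$, where the $\eta_i\asymp AB$ are nonrandom.

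We claim that, for every statistic $G$ with values in $[0,1]$, every fixed $l\ge0$ and every $\mathcal J\subseteq\{1,\ldots,j\}$,
$$\Big|\partial_t^l\prod_{i\in\mathcal J}\partial_{\rho_i}\,Q_{t,\rho}(G)\Big|\le cn^{l/2}\{o(\gamma_n)\}^{|\mathcal J|}, \tag{C}$$
uniformly in $G$, $t$ and $\rho$. Randomised statistics are included by averaging over the randomisation.

To prove (C), condition on the cube containing each observation. Every cube has probability $1/k$ under all the laws, so the distribution of this allocation is free of the parameters. Let $N_C$ now denote the number of observations in $C$. Relative to the law with $A=B=t=0$, a respondent has density $1+y\mu(x)$ or $\exp\{y\mu(x)-\mu(x)^2/2\}$. A nonrespondent has density $1+2B\xi_Cu_C(x)$.

The conditional mixture density is a product over cubes. The factor for a cube in group $i$ is
$$q_C(t,\rho_i)=q_C^0(t)+\rho_iq_C^1(t).$$
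Here $q_C^1$ is the part of the respondents' product which is odd in $\xi'_C$, multiplied by the part of the nonrespondents' product which is odd in $\xi_C$. It vanishes unless $N_C\ge2$, and the two odd parts carry factors $A$ and $B$ respectively.

The function $q_C$ is entire in its parameters and integrates to one for complex parameter values also. For complex $|\mu|\le2$, each single-observation density and its derivative in $\mu$ are bounded in modulus by $\exp\{c(1+|y|)\}$. At the real parameter values considered, each density is bounded below by the reciprocal of this bound. All powers of the bound are integrable under the reference law. Hence there is $c_1\ge1$ such that, for complex $z,\zeta_i$ with $|z|\le1$,
$$\int\frac{|q_C(t+z,\rho_i+\zeta_i)-q_C(t,\rho_i)|^2}{q_C(t,\rho_i)}\le c_1^{N_C}\big(|z|^21_{\{N_C\ge1\}}+|\zeta_i|^2A^2B^21_{\{N_C\ge2\}}\big).$$
If $D_C$ denotes the left side, the Cauchy–Schwarz inequality gives $\int|q_C(t+z,\rho_i+\zeta_i)|\le(1+D_C)^{1/2}$.

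Put $\Xi_p=\sum_Cc_1^{N_C}1_{\{N_C\ge p\}}$ for $p=1,2$. The product density then has $L^1$ norm at most $e$ on the polydisc $|z|\le\Xi_1^{-1/2}$, $|\zeta_i|\le(A^2B^2\Xi_2)^{-1/2}$. By Cauchy's inequalities, the conditional version of the derivative in (C) is at most
$$e\,l!\,\Xi_1^{l/2}(A^2B^2\Xi_2)^{|\mathcal J|/2}$$
in modulus. This holds also when $\Xi_2=0$, since there is then no dependence on $\rho$.

Let $N(i)$ be the number of observations in the cube containing $X_i$. Then $\Xi_p\le\sum_{i=1}^nc_1^{N(i)}1_{\{N(i)\ge p\}}$, and $N(i)-1$ is binomial with mean $(n-1)/k\to0$. By Minkowski's inequality, $\|\Xi_1\|_q=O(n)$ and $\|\Xi_2\|_q=o(n)$ for every fixed $q$. Averaging over the allocation and using Hölder's inequality proves (C).

Now let $|\vartheta|\le1/8$. Suppose that $|E_P(G)-p_0|\le\epsilon_n$ for a constant $p_0$ and every law $P$ in the family with $\theta=\vartheta$. We claim that, uniformly in such $\vartheta$ and $G$,
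$$|Q_\vartheta(G)-p_0|\le\epsilon_n+o(1),\qquad n^{-j/2}\big|\partial_t^jQ_t(G)\big|_{t=\vartheta}\le c\,\epsilon_n\gamma_n^{-j}+o(1). \tag{D}$$

To see this, put $\Psi(\rho)=Q_{\vartheta-\sum_i\eta_i\rho_i,\,\rho}(G)$. At each vertex, $|\Psi-p_0|\le\epsilon_n$. By (C), $\Psi$ varies by $O(\gamma_n)$ on $[-1,1]^j$, which gives the first inequality. Next,
$$\Big|2^{-j}\int_{[-1,1]^j}\partial_1\cdots\partial_j\Psi\,d\rho\Big|=\Big|2^{-j}\sum_{\rho\in\{-1,1\}^j}\rho_1\cdots\rho_j\Psi(\rho)\Big|\le\epsilon_n.$$
The integrand is $\prod_i(\partial_{\rho_i}-\eta_i\partial_t)Q_{t,\rho}(G)$, evaluated at $t=\vartheta-\sum_i\eta_i\rho_i$. By (C), every term containing a derivative in $\rho$ is $o(\gamma_n^j)$. Again by (C), evaluating the remaining term at $(t,\rho)=(\vartheta,0)$ changes it by $O(\gamma_n^{j+1})$. Therefore
$$\eta_1\cdots\eta_j\big|\partial_t^jQ_t(G)\big|_{t=\vartheta}\le\epsilon_n+o(\gamma_n^j),$$
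which is the second inequality in (D).

*Proof of the lower bound in (9)*

Let $\ell<\ell_{r+1}$. Suppose that, along a subsequence, there are sets $I$ satisfying (7) with coverage error $\epsilon_n=o(b_n^{2r})$. Let $k/n\to\infty$ so slowly that $\epsilon_n=o(\gamma_n^{2r})$, and put $\sigma_n=(2/n)^{1/2}$.

By (7) and Fubini's theorem, uniformly for $|y|\le n^{1/4}$,
$$\int Q_{y\sigma_n}(x\sigma_n\in I)\,dx\le\ell+o(1).$$
Integrate this over $|y|\le n^{1/4}$, and retain only the region where $|x|\le n^{1/4}-n^{1/8}$ and $|y-x|\le n^{1/8}$. It follows that there are $\vartheta_n\to0$ for which the functions $\Pi_n(v)=Q_{\vartheta_n+v\sigma_n}(\vartheta_n\in I)$ satisfy
$$\int_{|v|\le n^{1/8}}\Pi_n(v)\,dv\le\ell+o(1).$$

By (C), the derivatives of $\Pi_n$ of each order are uniformly bounded. Along a further subsequence, $\Pi_n$ converges locally uniformly, with all its derivatives, to a function $\Pi$. Fatou's lemma gives $\int\Pi\le\ell$. Applying (D) to the event $\{\vartheta_n\in I\}$ gives
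$$\Pi(0)=1-\alpha,\qquad\Pi^{(j)}(0)=0\quad(1\le j\le2r).$$

Consider the experiment in which the signs, drawn with $\rho=0$, are observed together with the sample. Given the signs, the observations are independent, and their Fisher information for $t$ at $\vartheta_n$ tends to $1/2$ uniformly. Taylor expansion of the binary or normal loglikelihood and Lyapunov's theorem show that the loglikelihood ratio of $\vartheta_n+v\sigma_n$ against $\vartheta_n$ is $vW_n-v^2/2+o_P(1)$, where $W_n\to N(0,1)$ in distribution. The experiments thus converge to the normal location experiment $N(v,1)$.

When experiments converge to a dominated limit, every pointwise limit of power functions is a power function in the limit experiment (van der Vaart, 1998, Theorem 15.1). Hence $\Pi(v)=E\{g(W+v)\}$ for some measurable $g:\mathbb R\to[0,1]$, and $\int g=\int\Pi\le\ell$. The conditions on $\Pi$ at zero say that the even part of $g$ belongs to $\mathcal G_{r+1}$. This gives $\ell_{r+1}\le\ell$, a contradiction.

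*Proof of the lower bound in (10)*

Suppose that, along a subsequence, there are intervals satisfying (7) with tail error $\epsilon_n=o(b_n)$. Choose $k$ so that $k/n\to\infty$ and $\epsilon_n=o(\gamma_n)$. Fix $x_0>\ell/(1-\alpha)$, and keep $\sigma_n=(2/n)^{1/2}$.

The first part of (D), applied to both tails, gives $Q_0(I_-\le0\le I_+)\to1-\alpha$. By (7) and Markov's inequality,
$$\liminf Q_0(-x_0\sigma_n<I_-\le0)\ge1-\alpha-\ell/x_0>0. \tag{E}$$

On the other hand, apply (D) with $j=1$ to the event $\{I_->\vartheta\}$, and use (C) to bound the second derivative. This gives
$$Q_{\vartheta+v\sigma_n}(I_->\vartheta)=\alpha/2+O(v^2)+o(1),$$
uniformly for $|v|\le1$ and $|\vartheta|\le(x_0+1)\sigma_n$. Fix $0<\eta<1$, and use this relation at $(\vartheta,0)$ and at $(\vartheta+\eta\sigma_n,-\eta)$. For $|\vartheta|\le x_0\sigma_n$, we obtain
$$Q_\vartheta(\vartheta<I_-\le\vartheta+\eta\sigma_n)\le c\eta^2+o(1).$$

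For fixed signs, the third moment under $t=\vartheta$ of the likelihood ratio of $t=0$ against $t=\vartheta$ is $\{1+O(\vartheta^2)\}^n=O(1)$. By Jensen's inequality, the same bound holds for $dQ_0/dQ_\vartheta$. Hölder's inequality now gives
$$Q_0(\vartheta<I_-\le\vartheta+\eta\sigma_n)\le c\eta^{4/3}+o(1),$$
where $c$ does not depend on $\eta$.

The interval $(-x_0\sigma_n,0]$ is covered by $\lceil x_0/\eta\rceil$ intervals of this form. The upper limit of the probability in (E) is therefore $O(\eta^{1/3})$. Letting $\eta\to0$ contradicts (E) and completes the proof.
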